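# How many measurement periods does optimal multipath routing need? Nearly tight bounds for exact per-link measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement-based routing algorithm learns link costs only by trying out routings of the offered traffic. We ask how many such measurement periods are needed. The link costs are unknown convex nondecreasing functions of slope at most one. A central controller knows the paths and demands, and reads the exact cost of every link in every period. Suppose that each source–destination pair has at most $n\ge2$ paths and each path has at most $H\ge2$ links. We show that, in the worst case, every randomized algorithm needs $\Omega((H+\sqrt{nH})/\log^2(nH))$ periods to reach a certain error per unit of traffic that is inverse polynomial in $nH$. We also give a deterministic algorithm that reaches error $\varepsilon$ in $O((H+\sqrt{nH})\log^3(nH/\varepsilon))$ periods, whatever the number of pairs and links. At this accuracy the two bounds agree up to logarithmic factors.

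*Keywords:* Multipath routing; Convex optimization; Query complexity; Lower bounds

## 1. Introduction

Load balancing in an operational network often has to proceed without a formula for the link costs. The operator installs a traffic split, waits for measurements, and adjusts the split. The time needed to reach a good routing is then governed by the number of measurement periods.

Güven, La, Shayman and Bhattacharjee [1] reduce this time by applying simultaneous perturbation stochastic approximation (SPSA) [2] to the routing model of MATE [3]. All source–destination (SD) pairs perturb all their paths together, so an iteration takes two periods in a network of any size. They stress that the perturbed rates must still add up to the demands. Their convergence results are asymptotic and do not bound the total number of periods.

This paper determines how far that total can be reduced, given the most favorable monitoring: exact, separate reports from all links to a central controller. With at most $n$ paths per pair and $H$ links per path, the answer at a sufficiently small inverse polynomial error is

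$$H+\sqrt{nH},$$

up to logarithmic factors. The number of SD pairs does not matter, as one would hope from [1]. The length of the paths and the number of paths per pair do. In particular, nearly $H$ periods can be necessary even when every pair has just two paths.

The closest earlier model that we know is that of Fearnley et al. [4]. They learn equilibria of atomic congestion games by assigning players to paths and observing path costs, and their bounds grow with the number of links. Bhaskar et al. [5] query tolls and observe equilibrium flows. Bei et al. [6] solve linear programs with hidden constraints, given the index of one violated constraint per query.

General convex optimization does not answer our question either. The guarantees of cutting-plane methods grow with the total number of paths. Those of gradient methods depend on curvature or polynomially on $1/\varepsilon$. The methods of Hochbaum and Shanthikumar [7] and Dong et al. [8] exploit additive costs, but they may evaluate each summand at a point of its own, and such points need not come from one routing. Kerger's nearly quadratic lower bound [9] concerns general convex functions of which only the total value is seen. To our knowledge, no lower bound polynomial in the path length was known for our model. Nor was an upper bound that is polylogarithmic in $1/\varepsilon$ and independent of both network size and curvature.

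We borrow several ideas. Hard convex problems that reveal themselves along a chain go back to Nemirovski [10], and pointer chasing is a standard source of lower bounds on rounds [11]. Our contribution there is a network in which attempts to test many links at once defeat one another. Our algorithm groups perturbations that interfere little, in the spirit of Curtis, Powell and Reid [12]. It also uses piecewise linear approximation at several scales [7], iterative refinement [13] and minimization over contracted domains [14].

Section 2 defines the problem. Section 3 presents the two bounds and their consequences, Section 4 discusses their scope, and Section 5 concludes. The proofs are in the appendices.

## 2. The optimization problem

### 2.1. The routing model

We use the model of [1]. There is a finite set of links, and a path is a set of links. SD pair $s$ has a demand $r_s>0$ and a list $P_s$ of paths. Let $L^s$ be the set of links on these paths, and let $R=\sum_s r_s$. A *routing* is a point of

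$$\Theta=\Big\{x\ge0:\ \sum_{p\in P_s}x_{sp}=r_s\ \text{ for all }s\Big\}.$$

The small positive floor on path rates in [1] only shifts the loads by known constants, so we omit it.

Let $a_l$ be the incidence vector of the paths that use link $l$. The load of $l$ is $x^l=a_l\cdot x$, and the network cost is

$$C(x)=\sum_l C_l(x^l).$$

Let $x^*$ minimize $C$ over $\Theta$. A routing $x$ is *$\varepsilon$-optimal* if $C(x)-C(x^*)\le\varepsilon R$.

Every pair has at most $n$ paths and every path has at most $H$ links. We write $D=\max_s|L^s|$, so that $D\le nH$. There is no limit on the number of pairs, the number of links, or the number of pairs sharing a link.

### 2.2. The measurement model

We make the following assumptions.

**A1.** Each $C_l$ is convex and continuously differentiable, with $0\le C_l'\le1$.

**A2.** A central controller knows the paths and demands, but not the functions $C_l$. Its computation is unrestricted.

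**A3.** In each period the controller chooses a routing $x\in\Theta$ and observes $C_l(x^l)$ exactly for every link $l$. After the last period it outputs a routing.

## 3. Optimal routing with few measurements

### 3.1. A lower bound

**Proposition 1.** *There are absolute constants $c,M_0>0$ with the following property. Let $n,H\ge2$ be integers with $nH\ge M_0$. Then there is a network of size polynomial in $nH$, with at most $n$ paths per pair and $H$ links per path, on which the following holds under A1–A3. For every randomized algorithm that uses at most*

$$c\,\frac{H+\sqrt{nH}}{\log^2(nH)}$$

*periods, there are link costs for which its output is $(nH)^{-27}$-optimal with probability at most $3/8$. This remains true if the derivatives $C_l'(x^l)$ are also observed.*

**Proof.** See Appendix I. □

The network contains many *test links*, each of which may or may not become expensive above a known load. The controller can find out only by exceeding that load. The answers encode a long chain of pointers, and every nearly optimal routing identifies the end of the chain.

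The main task is to prevent the controller from testing many links at once. When paths are numerous, the demand constraints do this, because there is too little traffic to go around. When paths are long, we use interference. Traffic moved onto one test link is withdrawn from about $H$ others, so a large set of tests cancels itself out. The withdrawals are spread so thinly that they cannot help a nearly optimal routing evade an expensive link.

### 3.2. A routing algorithm that nearly attains the bound

Let $0<\varepsilon\le1/2$ and $T=\lceil H+\sqrt D\,\rceil$. Let $\tau$ be the largest power of two not exceeding $\varepsilon/(24D)$. The algorithm starts from any routing and runs $\lceil32\ln(2H/\varepsilon)\rceil$ stages. We describe a stage that starts at $\bar x$.

A *signed link* is a link $l$ together with a sign. We identify it with the vector $a=\pm a_l$ and define its displacement, range and cost increment by

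$$\Delta_a(y)=a\cdot(y-\bar x),\qquad \rho_a=\max_{y\in\Theta}\Delta_a(y),\qquad g_a(t)=C_l(\bar x^l\pm t)-C_l(\bar x^l).$$

Signed links of range zero are discarded. A routing $y$ *serves* $a$ if $\Delta_a(y)\ge\rho_a/(2T)$. A *sweep toward $y$* measures the routings

$$\bar x+2^{-j}(y-\bar x),\qquad j=0,1,\dots,\log_2(16/\tau).$$

**Probing.** Choose a list of at most $\lceil32T\ln(1/\tau)\rceil$ routings such that the signed links served by none of them have total range at most $\tau DR$. Lemma 4 shows that such a list exists. Call those signed links *unserved* and the others *served*. Sweep toward every routing on the list.

**Cost model.** For each $a$ we maintain a piecewise linear function $\psi_a$ on $[0,\rho_a]$ with $\psi_a(0)=0$. If $a$ is unserved, set $\psi_a(t)=t$. If $a$ is served, divide $(0,\rho_a]$ into the intervals

$$(0,\tau\rho_a],\quad(\tau\rho_a,2\tau\rho_a],\quad\dots,\quad(\rho_a/2,\rho_a].$$

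The interval with right endpoint $t$ receives its slope from the first sweep of the stage whose target $y$ makes $(0,2\Delta_a(y)]$ meet that interval. Let $z$ be the largest of $\Delta_a(y),\Delta_a(y)/2,\Delta_a(y)/4,\dots$ that does not exceed $t/4$. The slope is

$$\frac{g_a(z)-g_a(z/2)}{z/2},\tag{1}$$

and it is not changed again during the stage. With $t^+=\max(t,0)$, the model is

$$\Psi(y)=\sum_a\psi_a\big(\Delta_a(y)^+\big).$$

**Descent.** Put $\gamma=1/(2T)$ and $y_0=\bar x$. For $j=0,\dots,2T-1$, sweep toward $y_j$ and then choose

$$y_{j+1}\in\arg\min\{\Psi(y):\ y\in(1-\gamma)y_j+\gamma\Theta\}.\tag{2}$$

Lemma 5 shows that all slopes needed in (2) have been assigned by then. The next stage starts at $\bar x+(y_{2T}-\bar x)/16$.

**Proposition 2.** *Under A1–A3, for $0<\varepsilon\le1/2$, this deterministic algorithm outputs an $\varepsilon$-optimal routing after*

$$O\big((H+\sqrt D)\,\log(H/\varepsilon)\,\log^2(D/\varepsilon)\big)$$

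*periods. The implied constant is absolute, and no derivatives are observed.*

**Proof.** See Appendix II. □

### 3.3. Consequences for the measurement process

Since $D\le nH$, the two propositions agree up to a power of $\log(nH)$ whenever $\varepsilon=(nH)^{-\alpha}$ for a fixed $\alpha\ge27$. Taking $n=\lfloor D/H\rfloor$ shows that $H+\sqrt D$ is tight in the same sense for $D\ge2H\ge4$. Omitting logarithmic factors, the worst-case counts are as follows.

| Networks | Periods |
|---|---|
| Two paths per pair | $H$ |
| Paths of bounded length | $\sqrt n$ |
| Only $\lvert L^s\rvert\le D$ is prescribed | $D$ |

The partial cost observed by pair $s$ in [1] is $\sum_{l\in L^s}C_l(x^l)$, which can be computed from the observations in A3. Proposition 1 therefore covers synchronous SPSA and finite-difference schemes with feasible perturbations, whatever their step sizes and perturbation laws. It also holds with independent measurement noise, since the controller could add such noise itself.

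## 4. Implementation issues

Paths are sets of links in our model, as in [1]. To obtain a directed graph, give each link its own two endpoints. Join the links of each path to one another, and to its source and destination, by private links of zero cost. A path then has at most $2H+1$ links, so the bounds keep their order.

Proposition 2 counts measurement periods only. It uses central computation and exact per-link values, and it does not bound the congestion caused by probing. We make no claim that the same count is achievable with the noisy, aggregated reports of [1]. The networks in Proposition 1 are worst-case constructions, and we have not optimized the exponent 27.

## 5. Conclusion

With exact per-link measurements, the worst-case number of periods needed for highly accurate multipath routing is $H+\sqrt{nH}$, up to logarithmic factors. Simultaneous perturbation can remove all dependence on the number of SD pairs, but no method removes the dependence on path length and path count. It remains open to find the corresponding count when each pair sees only its partial cost.

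## Appendix I. Proof of Proposition 1

### I.1. Parameters and constraints

Let $b$ and $\nu$ be the largest powers of two with $b\le H/2$ and $\nu\le n-1$. Set

$$M=\nu b,\qquad B=M^2,\qquad h=\log_2B,\qquad G=2B,\qquad K=\max(b,\sqrt M).$$

Then $nH/16\le M\le nH/2$ and $K=\Theta(H+\sqrt{nH})$. Let $1/\delta$ be the largest power of two not exceeding $K/(4h)$, and set

$$k=\Big\lfloor\frac1{32h\delta}\Big\rfloor,\qquad w=\frac{4G}{\delta^2},\qquad \xi=\frac{\delta}{3Gw^2}.$$

We have $k\ge\lfloor K/(256h^2)\rfloor$. For $M_0$ large enough, $k\ge5$ and $\delta\le1/32$. Since $1/\delta\le M$, the number $\delta G$ is an integer, $\delta G\ge2$, and $b/G\le\delta/2$. It suffices to prove that $k/5$ periods are not enough.

A *constraint* is a link $l$ with a closed interval $I_l$, possibly unbounded. Its cost is $\phi(\operatorname{dist}(x^l,I_l))$, where $\phi(t)=t^2/2$ for $t\le1$ and $\phi(t)=t-1/2$ for $t>1$. This cost is convex and continuously differentiable, with slope in $[-1,1]$. Both cost and derivative vanish on $I_l$. If the total cost is at most $\xi^2/2$, then every constraint is violated by at most $\xi$. We restore monotonicity in Section I.4.

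A *switch* is an SD pair with two paths, called on and off. Its variable is the rate on the on-path. A link adds this variable to its load by lying on the on-path. It subtracts the variable, up to a known constant, by lying on the off-path. Each linear relation below is thus realized by a single constraint.

### I.2. Pools of gates

A *pool* is a subnetwork with $G$ *gates*. Gate $g$ has a set of paths, whose total rate is denoted by $y_g$, and a test link with a known threshold. The gate is *exposed* if the load of its test link exceeds the threshold.

Each gate is either open or closed. If it is open, its test link has zero cost. If it is closed, the test link constrains its load to be at most the threshold. All other constraints are *public*, meaning that they do not depend on which gates are open.

**Lemma 1.** *There is a pool with the following properties.*

1. *Every routing exposes fewer than $\delta G$ gates.*
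2. *For each gate $g$, some routing satisfies the public constraints, has $y_g=1$, and exposes no gate other than $g$.*
3. *If $g$ is closed and all constraints are violated by at most $\xi$, then $y_g\le3\delta$.*

*The pool has size polynomial in $M$, total demand at most $G$, and at most $n$ paths per pair. Its paths have at most $H$ links even after one further link is added for each gate $g$, lying on the paths that make up $y_g$.*

To build the pool, we partition the gates into *cells* of size $b$ and group the cells into *bundles* of $\nu$ cells. For such a partition and a set $U$ of $\delta G$ gates, define $Z(U)\in[0,1]$ as follows.

- If $b\ge\nu$, then $Z(U)$ is the fraction of gates of $U$ whose cell contains no other gate of $U$.
- If $b<\nu$, then
$$Z(U)=\frac1{|U|}\sum_{\text{bundles}}\ \max_{\text{cells }Q\text{ of the bundle}}|Q\cap U|.$$

**Lemma 2.** *There are $w$ such partitions for which any two gates share a cell at most $\delta w$ times, and for which the average of $Z(U)$ is at most $\delta$ for every $U$ of size $\delta G$.*

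**Proof.** Draw the partitions independently and uniformly. Two given gates share a cell with probability $(b-1)/(G-1)\le\delta/2$. We claim that also $\mathbf EZ(U)\le\delta/2$.

Suppose $b\ge\nu$. Then $K=b$ and $\delta b\ge4h$, so

$$\mathbf EZ(U)\le\Big(1-\frac{\delta G-1}{G-1}\Big)^{b-1}\le e^{-\delta b/4}\le e^{-h}\le\delta/2.$$

Suppose $b<\nu$. Then $K=\sqrt M\le\nu$ and $\delta\sqrt M\ge4h$. Any $j$ given positions of a cell $Q$ are all filled from $U$ with probability at most $\delta^j$. Summing over sets of positions gives $\mathbf E\,2^{|Q\cap U|}\le(1+\delta)^b$. By Jensen's inequality, the expected maximum within a bundle is at most

$$\log_2\big(\nu(1+\delta)^b\big)\le h/2+3\delta b/2.$$

There are $G/M$ bundles, so

$$\mathbf EZ(U)\le\frac{h}{2\delta M}+\frac3{2\nu}\le\frac\delta{32h}+\frac{3\delta}{8h}\le\frac\delta2.$$

By Hoeffding's inequality [15], an average of $w$ independent $[0,1]$-valued variables exceeds its mean by $\delta/2$ with probability at most $e^{-w\delta^2/2}=e^{-2G}$. There are at most $2^G+G^2<e^{2G}$ averages to control. □

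**Proof of Lemma 1.** Fix the partitions from Lemma 2.

*Long paths: $b\ge\nu$.* For each gate $g$ and each $j\le w$, create a switch with demand $1/w$ and variable $z_{gj}$. Put $y_g=\sum_jz_{gj}$. Let $Q_j(g)$ be the cell of $g$ in partition $j$. The test link of $g$ expresses

$$y_g-\sum_{j=1}^w\ \sum_{g'\in Q_j(g)\setminus\{g\}}z_{g'j}\le\delta.\tag{3}$$

The public constraints are $z_{gj}-z_{g,j+1}=0$ for all $g$ and $j<w$, together with $\sum_gy_g\le1$. An off-path has at most $b$ links. An on-path has at most four, including the further link. Both numbers are at most $H$, since $b\ge\sqrt M$ is large.

For property 1, suppose a set $U$ of $\delta G$ gates is exposed, and sum the left side of (3) over $U$. The sum exceeds $\delta|U|$. The coefficient of $z_{gj}$ in it is $1$ if $Q_j(g)\cap U=\{g\}$, and is nonpositive otherwise. Since $0\le z_{gj}\le1/w$, Lemma 2 bounds the sum by $\delta|U|$, a contradiction.

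For property 2, turn the switches of $g$ fully on and all others off.

For property 3, the public constraints give $z_{g'j}\le y_{g'}/w+w\xi$ and $\sum_{g'}y_{g'}\le1+\xi$. Each $g'$ occurs at most $\delta w$ times in the double sum in (3). That sum is therefore at most $\delta(1+\xi)+\delta Gw^2\xi$. Hence $y_g\le2\delta+3Gw^2\xi=3\delta$.

*Many paths: $b<\nu$.* For each bundle of each partition, create a pair with demand $1/w$. It has one path for each cell of the bundle and one idle path, so it has $\nu+1\le n$ paths. Let $y_g$ be the total rate on the $w$ paths whose cells contain $g$. The test link of $g$ lies on exactly these paths and has threshold $\delta$. There are no public constraints. Including the further links, a path has at most $2b\le H$ links.

For any $U$ of size $\delta G$, one pair contributes at most $\max_Q|Q\cap U|/w$ to $\sum_{g\in U}y_g$, where $Q$ ranges over its cells. Lemma 2 gives $\sum_{g\in U}y_g\le\delta|U|$, which proves property 1.

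For property 2, fill the $w$ paths whose cells contain $g$, and send all other traffic on idle paths. Then $y_g=1$, and $y_{g'}\le\delta$ for $g'\ne g$ by Lemma 2. Property 3 follows from $y_g\le\delta+\xi$. □

### I.3. Following pointers

Let $V_0,\dots,V_k$ be disjoint copies of $\{0,1\}^h$, each of size $B$. Let $\pi_i:V_{i-1}\to V_i$ be independent uniform bijections. Fix $v_0\in V_0$ and put $v_i=\pi_i(v_{i-1})$.

**Lemma 3.** *Suppose an algorithm has $t\le k/5$ rounds and requests at most $B/16$ values $\pi_i(u)$ in each. Then it names $v_k$ with probability at most $3/8$.*

**Proof.** We may assume the algorithm is deterministic. As soon as more than $B/2$ values of some $\pi_i$ have been requested, we disclose all of $\pi_i$. At most $tB/8$ values are disclosed in total. The positions disclosed in a round are determined by the earlier answers. Each $\pi_i$ is always either fully disclosed or has at least $B/2$ undisclosed values.

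Given the history, the bijections are independent and uniform subject to the disclosed values. Let $j$ be the least index for which $\pi_j(v_{j-1})$ is undisclosed, if there is one. Then $v_j$ is uniform over at least $B/2$ candidates and is independent of the later bijections. Consequently

$$\Pr(v_i=u\mid\text{history})\le2/B\qquad(i\ge j,\ u\in V_i).\tag{4}$$

Let $X$ count the indices $i$ for which $\pi_i(v_{i-1})$ is disclosed. In one round, index $j$ adds at most one to $X$, and smaller indices add nothing. By (4), each disclosure of a value $\pi_i(u)$ with $i>j$ adds one with conditional probability at most $2/B$. At the end, therefore,

$$\mathbf EX\le t+\frac2B\cdot\frac{tB}8\le\frac k4.$$

Thus $X=k$ with probability at most $1/4$. Otherwise $j$ exists, and (4) shows that the guess is correct with conditional probability at most $2/B\le1/8$. □

### I.4. The network

We first form an auxiliary directed graph. For $i=1,\dots,k$, each $u\in V_{i-1}$ is the root of a complete binary tree of depth $h$. The internal nodes of the tree are its own, and its leaves are the nodes of $V_i$. Arcs are labelled $0$ or $1$, so that the labels leading to leaf $v$ spell $v$.

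Each arc is represented by a switch of demand one, whose variable we call its flow. We impose these public constraints:

- The outflow of $v_0$ is at least one.
- At every node outside $V_0\cup V_k$, outflow is at least inflow.
- The total inflow of $V_k$ is at most one.

For each $i\in\{1,\dots,k\}$ and each depth $e\in\{1,\dots,h\}$, add a separate pool. Index its $G=2B$ gates by $(u,\sigma)\in V_{i-1}\times\{0,1\}$. For each gate $g=(u,\sigma)$, add the public constraint

$$y_g\ \ge\ \text{total flow on the arcs of depth }e\text{ and label }\sigma\text{ in the tree of }u.\tag{5}$$

This is the further link allowed in Lemma 1. Each path of an arc switch has at most two links. Finally, declare gate $(u,\sigma)$ open exactly when bit $e$ of $\pi_i(u)$ is $\sigma$. The paths and demands do not depend on the bijections.

*The minimum cost is zero.* Send unit flow along the route through $v_0,\dots,v_k$. In each pool, (5) then requires $y_g\ge1$ for a single gate, which is open. Property 2 of Lemma 1 completes a routing that satisfies every constraint.

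*A routing of cost at most $\xi^2/2$ identifies $v_k$.* At each of the $kh$ branchings along that route, the arc leaving the route belongs to a closed gate. By (5) and property 3, it carries at most $3\delta+\xi$. The constraint at the branching node loses at most another $\xi$. Hence the inflow of $v_k$ is at least

$$1-kh(3\delta+2\xi)\ge1-5kh\delta\ge27/32.$$

The total inflow of $V_k$ is at most $1+\xi<27/16$. So $v_k$ is the unique node of $V_k$ with the largest inflow.

*One period can be simulated by one round of Lemma 3.* The set of exposed gates is determined by the chosen routing. Costs and derivatives on public links are known, and those on the test links of unexposed gates are zero. By property 1, fewer than $kh\delta G\le B/16$ gates are exposed. One value $\pi_i(u)$ determines the state of each of them.

By Lemma 3, an algorithm with at most $k/5$ periods reaches cost at most $\xi^2/2$ with probability at most $3/8$. This probability is an average over the bijections, so the bound also holds for some fixed choice of them.

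It remains to meet A1. Pad every path to exactly $H$ links using private links of zero cost. Then replace every link cost $C_l(u)$ by $(C_l(u)+u)/2$. All slopes now lie in $[0,1]$, the observations carry the same information, and the total cost $C$ becomes $(C+HR)/2$.

An $\varepsilon$-optimal routing for the new costs has original cost at most $2\varepsilon R$. This is at most $\xi^2/2$ when $\varepsilon\le\xi^2/(4R)$. We have

$$R\le2kB^2+khG\le M^5,\qquad w\le8M^4,\qquad \xi\ge\frac1{384M^{11}}.$$

Hence $\xi^2/(4R)\ge(2M)^{-27}\ge(nH)^{-27}$. □

## Appendix II. Proof of Proposition 2

Fix a stage with starting routing $\bar x$. For each signed link $a$ and pair $s$, define a move $d_{a,s}$ as follows.

- If $a=+a_l$, pair $s$ shifts all its traffic that avoids $l$ onto one of its paths through $l$.
- If $a=-a_l$, it shifts all its traffic that crosses $l$ onto one of its paths avoiding $l$.

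If the required path does not exist, the move is zero. Let $\mu_{a,s}$ be the amount shifted. Then $\bar x+d_{a,s}\in\Theta$, and

$$a\cdot d_{a,s}=\mu_{a,s},\qquad \rho_a=\sum_s\mu_{a,s},\qquad \sum_l|a_l\cdot d_{a,s}|\le2H\mu_{a,s}.\tag{6}$$

A move of $s$ is nonzero only if its link belongs to $L^s$, so $s$ has at most $2D$ nonzero moves. The two moves for one link shift at most $r_s$ in total. Therefore

$$\sum_a\rho_a\le DR.\tag{7}$$

**Lemma 4.** *The list required in the probing step exists and can be chosen without measurements.*

**Proof.** Let $A$ be the set of signed links not yet served, and let $W=\sum_{a\in A}\rho_a$. Form $J\subseteq A$ by including each element independently with probability $q=1/(16T)$. Call pair $s$ *crowded* if $d_{a,s}\ne0$ for more than $T$ elements $a\in J$. Put

$$y=\bar x+\frac1T\sum_{s\text{ not crowded}}\ \sum_{a\in J}d_{a,s}.$$

Each pair takes a convex combination of feasible rate vectors, so $y\in\Theta$.

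Write $t^-=\max(-t,0)$. For $a\in J$ we have $T\Delta_a(y)\ge\rho_a-\ell_a$, where

$$\ell_a=\sum_{s\text{ crowded}}\mu_{a,s}+\sum_{a'\in J\setminus\{a\}}\ \sum_s(a\cdot d_{a',s})^-.$$

Suppose $d_{a,s}\ne0$ and condition on $a\in J$. Then $s$ is crowded only if at least $T$ of its other nonzero moves are selected. By Markov's inequality, this has probability at most $2Dq/T\le1/8$. Also, (6) gives $\sum_a\sum_s(a\cdot d_{a',s})^-\le2H\rho_{a'}$ for every $a'$. Hence

$$\mathbf E\sum_{a\in J}\ell_a\le\frac{qW}8+2Hq^2W\le\frac{qW}4.$$

If $a\in J$ is not served by $y$, then $\rho_a<2\ell_a$. The expected total range of the served elements of $J$ is thus at least $qW-qW/2=W/(32T)$. Some choice of $J$ attains this value, and it can be found from $\bar x$ and the paths alone.

Add the resulting $y$ to the list and repeat. Each repetition multiplies $W$ by at most $1-1/(32T)$, so (7) gives the claim. □

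For the analysis, we assign any slopes still missing at the end of the stage by imagining further sweeps toward all vertices of $\Theta$. This defines $\Psi$ on all of $\Theta$ and changes no slope that the algorithm used.

**Lemma 5.** *The slopes (1) and the updates (2) can be computed from the measurements. The function $\Psi$ is convex, and for all $y\in\Theta$,*

$$16\Big[C\Big(\bar x+\frac{y-\bar x}{16}\Big)-C(\bar x)\Big]-2\tau DR\ \le\ \Psi(y)\ \le\ C(y)-C(\bar x)+4\tau DR.\tag{8}$$

**Proof.** *Computability.* In (1), either $z=\Delta_a(y)$ or $z>t/8\ge\tau\Delta_a(y)/8$. In both cases the sweep measures the link at displacements $z$ and $z/2$.

Now consider update (2) and a served $a$. Let $m_a$ be the largest displacement of $a$ among the targets swept so far. Then $m_a\ge\gamma\rho_a$ and $m_a\ge\Delta_a(y_j)$. Every $y\in(1-\gamma)y_j+\gamma\Theta$ therefore satisfies

$$\Delta_a(y)\le(1-\gamma)\Delta_a(y_j)+\gamma\rho_a\le2m_a.$$

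All intervals that meet $(0,2m_a]$ already have slopes.

*Convexity.* Let $a$ be served. The interval with right endpoint $t$ has $z\le t/4$. Unless it is the first interval, the sweep that assigns its slope has $\Delta_a(y)>t/4$, and so $z>t/8$. Thus $z$ increases from each interval to the next. Since $g_a$ is convex, the slopes (1) are nondecreasing and are at least $g_a'(0)$. The same holds for the constant slope $1$ of an unserved $a$.

The two signs of a link have opposite values of $g_a'(0)$, so their initial slopes have a nonnegative sum. Their combined contribution to $\Psi$ is therefore a convex function of the link load.

*Approximation.* Let $a$ be served, and let $u$ lie in an interval $(t/2,t]$ other than the first. Then $u/16\le z/2$ and $z\le u$. The slope of $\psi_a$ on that interval consequently lies between $g_a'(u/16)$ and $g_a'(u)$. On the first interval, it differs from each of these by at most $2$. Integration gives

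$$16g_a(u/16)-2\tau\rho_a\le\psi_a(u)\le g_a(u)+2\tau\rho_a\qquad(0\le u\le\rho_a).$$

For unserved $a$, the bound $|g_a'|\le1$ gives

$$16g_a(u/16)\le\psi_a(u)\le g_a(u)+2\rho_a.$$

Sum these inequalities at $u=\Delta_a(y)^+$. Then (8) follows from (7) and the bound $\tau DR$ on the total unserved range. □

**Proof of Proposition 2.** Let $\Gamma=C(\bar x)-C(x^*)$. By (2) and convexity,

$$\Psi(y_{j+1})\le(1-\gamma)\Psi(y_j)+\gamma\Psi(x^*).$$

We have $\Psi(y_0)=0$ and $1/2\le1-(1-\gamma)^{2T}\le1$. The right inequality in (8), applied at $x^*$, gives

$$\Psi(y_{2T})\le\big(1-(1-\gamma)^{2T}\big)(-\Gamma+4\tau DR)\le-\Gamma/2+4\tau DR.$$

By the left inequality in (8), the gap $\Gamma'$ at the start of the next stage satisfies

$$\Gamma'\le\frac{31}{32}\Gamma+\frac38\tau DR.$$

By A1, the initial gap is at most the sum of the initial link loads, which is at most $HR$. After $i$ stages the gap is therefore at most $(31/32)^iHR+12\tau DR$. With our choices of $\tau$ and the number of stages, each term is at most $\varepsilon R/2$.

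There are $O(\log(H/\varepsilon))$ stages. Each has $O(T\log(D/\varepsilon))$ sweeps, and each sweep takes $O(\log(D/\varepsilon))$ periods. □

## References

[1] T. Güven, R.J. La, M.A. Shayman, B. Bhattacharjee, Measurement-based optimal routing on overlay architectures for unicast sessions, Comput. Networks 50 (2006) 1938–1951.

[2] J.C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, IEEE Trans. Automat. Contr. 37 (1992).

[3] A. Elwalid, C. Jin, S. Low, I. Widjaja, MATE: MPLS adaptive traffic engineering, in: Proceedings of IEEE Infocom, 2001.

[4] J. Fearnley, M. Gairing, P.W. Goldberg, R. Savani, Learning equilibria of games via payoff queries, arXiv:1302.3116.

[5] U. Bhaskar, K. Ligett, L.J. Schulman, C. Swamy, Achieving target equilibria in network routing games without knowing the latency functions, arXiv:1408.1429.

[6] X. Bei, N. Chen, S. Zhang, Solving linear programming with constraints unknown, arXiv:1304.1247.

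[7] D.S. Hochbaum, J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

[8] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

[9] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.

[10] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994) 451–463.

[11] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993) 211–219.

[12] A.R. Curtis, M.J.D. Powell, J.K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl. 13 (1974) 117–119.

[13] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, in: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2019.

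[14] N. Doikov, Yu. Nesterov, Affine-invariant contracting-point methods for convex optimization, Math. Program. 198 (2023).

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.
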